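# Necessary and Sufficient Conditions in the CLT for Infinitely Stratified Estimators

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study post-stratified Monte Carlo estimation of the mean of an integrable random variable, with infinitely many strata of known probability. We give necessary and sufficient conditions for $\sqrt n$ times the error to converge in distribution, and show that every such limit is normal. We do the same for an exactly unbiased version of the estimator, whose central limit theorem (CLT) was left open by Zheng and Glynn. That version obeys the usual stratified CLT whenever the variance is finite, for arbitrary stratum probabilities. We also prove that its exact condition for the usual CLT cannot be weakened by any estimator that must attain the same first-order expansion under all sign changes of the stratum means. When the within-strata variance is positive and finite, the standard confidence intervals are asymptotically exact if and only if the usual CLT holds. For debiased multi-level Monte Carlo (MLMC) with a geometric level, the criterion reduces to finite within-strata variance and an explicit rate for the bias.

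## 1. Introduction

Consider computing $\alpha=EX$ by simulation, where $E|X|<\infty$ and each replication of $X$ carries a label $J\in\{1,2,\dots\}$ whose probabilities $p_i=P(J=i)>0$ are known. These are our only standing assumptions. Given iid copies $(X_j,J_j)$ of $(X,J)$, let $N_n(i)$ count the $j\le n$ with $J_j=i$. Let $\bar X(i,n)$ be the average of the corresponding $X_j$, or zero if there are none. The *post-stratified estimator* is

$$\mathcal P_n=\sum_{i=1}^\infty p_i\bar X(i,n).\tag{1}$$

Empty strata make it biased. Dividing each term by $\pi_{ni}=P(N_n(i)\ge1)=1-(1-p_i)^n$ gives the unbiased estimator

$$\mathcal U_n=\sum_{i=1}^\infty \frac{p_i}{\pi_{ni}}\bar X(i,n).\tag{2}$$

Put $\mu_i=E(X\mid J=i)$, $\sigma_i^2=\mathrm{Var}(X\mid J=i)$ and $V=X-\mu_J$. The *within-strata variance* is $\sigma^2=EV^2=\sum_ip_i\sigma_i^2\in[0,\infty]$. For an estimator $T_n$, the usual stratified CLT is the statement

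$$\sigma<\infty\quad\text{and}\quad\sqrt n\,(T_n-\alpha)\Rightarrow\sigma Z,\tag{3}$$

where $Z$ is standard normal. It is classical for finitely many strata and finite variance; see [Asmussen and Glynn (2007)], and [Shin (2026)] for more general sampling schemes.

Infinitely many strata arise in debiased MLMC, and the closest earlier work is [Zheng and Glynn (2017)]. Their Theorem 2 gives (3) for $\mathcal P_n$ when $\sigma^2<\infty$, $EJ^\kappa<\infty$ and $E|\mu_J|^r<\infty$, for some $\kappa>1$ and $r>2\kappa/(\kappa-1)$. Their confidence intervals also require fourth moments. They show that $\mathrm{Var}\,X<\infty$ is not enough for $\mathcal P_n$. They propose (2) and leave its CLT open.

We replace these sufficient conditions by exact ones.

- Theorem 1 determines when $\sqrt n(\mathcal P_n-\alpha)$ has a limit law, and identifies it. The limit is normal, but its mean can be nonzero and its variance can exceed $\sigma^2$.
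- Theorem 2 does the same for $\mathcal U_n$. In particular, $\mathcal U_n$ satisfies (3) if and only if $\sigma^2<\infty$ and $E[\min(\mu_J^2,n);\,p_J\le1/n]\to0$. This covers every $X$ of finite variance and some of infinite variance.
- Theorem 3 shows that, when $\sigma^2<\infty$ and the last condition fails, no estimator has error $n^{-1}\sum_{j\le n}(X_j-\mu_{J_j})+o_P(n^{-1/2})$ under every choice of signs for the $\mu_i$.
- Theorem 4 shows that, when $0<\sigma^2<\infty$, the standard intervals have their nominal asymptotic coverage exactly when (3) holds.

Several ingredients come from elsewhere. The $L^2$ argument in Proposition 1 adapts the proof of Theorem 1 of [Zheng and Glynn (2017)]. When $\mathrm{Var}\,X<\infty$, the variance calculation in their Example 1 already reduces (3) for $\mathcal P_n$ to a question about its bias. The weights in (2) follow [Horvitz and Thompson (1952)], and empty post-strata in finite populations are treated by [Doss, Hartley and Somayajulu (1979)]. Poissonization is the standard tool for infinite urn schemes; see [Karlin (1967)], [Dutko (1989)] and [Ben-Hamou, Boucheron and Ohannessian (2017)]. Our lower bound is a variant of the method of two fuzzy hypotheses in [Tsybakov (2009)]. Related work includes [Bickel, Ritov and Wellner (1991)] on efficient estimation with known marginals, and [Zeng et al. (2024)] on worst-case rates for treatment effects with a growing finite number of cells.

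Sections 2 and 3 treat $\mathcal P_n$ and $\mathcal U_n$ in turn. Section 4 concerns confidence intervals, Section 5 specializes to debiased MLMC, and Section 6 works out three examples.

## 2. The Limit Laws of Post-stratified Estimators with Infinitely Many Strata

The first three propositions apply to both estimators. Write $T_n=\sum_iw_{ni}p_i\bar X(i,n)$, where $w_{ni}=1$ for $\mathcal P_n$ and $w_{ni}=1/\pi_{ni}$ for $\mathcal U_n$. Set

$$\lambda_{ni}=np_i,\qquad q_{ni}=1-e^{-\lambda_{ni}},\qquad\gamma_{ni}=q_{ni}(1-q_{ni}),\qquad a_i=\sqrt{p_i}\,\mu_i .$$

The letter $C$ denotes a constant that may change from line to line, and $\asymp$ means that a ratio lies between two positive constants. We have

$$(1-e^{-1})\min(\lambda_{ni},1)\le q_{ni}\le\pi_{ni}\le\min(\lambda_{ni},1).\tag{4}$$

Let $\mathcal G_n=\sigma(J_1,\dots,J_n)$, $V_j=X_j-\mu_{J_j}$ and $\bar V_n=n^{-1}\sum_{j\le n}V_j$. The part of the scaled error that depends only on which strata were visited is

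$$B_n=\sqrt n\,\big(E[T_n\mid\mathcal G_n]-\alpha\big)=\sqrt n\sum_ip_i\mu_i\big(w_{ni}I(N_n(i)\ge1)-1\big).$$

We first separate $B_n$ from the noise within strata.

**PROPOSITION 1.** *(a) If $\sigma^2=\infty$, then $\sqrt n(T_n-\alpha)$ does not converge in distribution.*

*(b) If $\sigma^2<\infty$, then $\sqrt n(T_n-\alpha)=\sqrt n\,\bar V_n+B_n+o_P(1)$. Along any subsequence on which $B_n\Rightarrow B$ in the compact space $[-\infty,\infty]$, we have $\sqrt n(T_n-\alpha)\Rightarrow\sigma Z+B$, with $Z$ independent of $B$.*

*Proof.* Let $\varphi_i$ be the characteristic function of $V$ given $J=i$. Given $\mathcal G_n$, the $V_j$ are independent with characteristic functions $\varphi_{J_j}$.

(a) Fix $\theta\neq0$ and $m$, and put $t_{ni}=\theta\sqrt n\,w_{ni}p_i/N_n(i)$. Then

$$\big|Ee^{\mathrm i\theta\sqrt nT_n}\big|\le E\prod_{i\le m}|\varphi_i(t_{ni})|^{N_n(i)},$$

where an empty stratum contributes the factor 1. Almost surely, $t_{ni}\to0$ and $N_n(i)t_{ni}^2\to\theta^2p_i$.

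We have $1-|\varphi_i(t)|^2=E[1-\cos t(V'-V'')]$, where $V',V''$ are independent with characteristic function $\varphi_i$. Fatou's lemma therefore gives $\liminf_{t\to0}(1-|\varphi_i(t)|^2)/t^2\ge\sigma_i^2$, even if $\sigma_i^2=\infty$. So the upper limit of the display is at most $\exp(-\frac12\theta^2\sum_{i\le m}p_i\sigma_i^2)$. Letting $m\to\infty$ shows that the characteristic functions tend to zero at every $\theta\ne0$, which excludes a limit law.

(b) Conditioning on $\mathcal G_n$ gives

$$nE\big(T_n-E[T_n\mid\mathcal G_n]-\bar V_n\big)^2=\sum_ip_i\sigma_i^2g_{ni},$$

where, with $N=N_n(i)$ and $\lambda=\lambda_{ni}$,

$$0\le g_{ni}=E\Big[\frac{(w_{ni}\lambda-N)^2}{\lambda N};N\ge1\Big]=w_{ni}^2\lambda E[N^{-1};N\ge1]-2w_{ni}\pi_{ni}+1 .$$

For $N\ge1$ we have $\frac1N\le\frac1{N+1}+\frac3{(N+1)(N+2)}$. The binomial formula gives $E\frac1{N+1}\le\lambda^{-1}$ and $E\frac1{(N+1)(N+2)}\le\lambda^{-2}$. Also $E[N^{-1};N\ge1]\le\pi_{ni}\le\lambda$. Hence

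$$\lambda E[N^{-1};N\ge1]\le\min(\lambda^2,1+3/\lambda).$$

By (4), the $g_{ni}$ are uniformly bounded, and $g_{ni}\to0$ for fixed $i$. Dominated convergence proves the expansion.

Next, $|\varphi_i(t)-e^{-t^2\sigma_i^2/2}|$ is at most $t^2\sigma_i^2$, and is $o(t^2)$ for fixed $i$. Thus

$$E\Big|\prod_{j\le n}\varphi_{J_j}(\theta/\sqrt n)-\exp\Big(-\frac{\theta^2}{2n}\sum_{j\le n}\sigma^2_{J_j}\Big)\Big|\le n\sum_ip_i\big|\varphi_i(\theta/\sqrt n)-e^{-\theta^2\sigma_i^2/(2n)}\big|\to0 .$$

By the law of large numbers, $E[e^{\mathrm i\theta\sqrt n\bar V_n}\mid\mathcal G_n]\to e^{-\theta^2\sigma^2/2}$ in $L^1$. Since $B_n$ is $\mathcal G_n$-measurable, along the given subsequence

$$E\big[e^{\mathrm i\theta\sqrt n\bar V_n}G(B_n)\big]\to e^{-\theta^2\sigma^2/2}EG(B)$$

for every continuous $G$ on $[-\infty,\infty]$. This identifies the joint limit of the tight pair $(\sqrt n\bar V_n,B_n)$. □

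A normal characteristic function has no zeros, so the law of $\sigma Z+B$ determines that of $B$. Consequently, $\sqrt n(T_n-\alpha)$ has a limit law on $\mathbb R$ if and only if $\sigma^2<\infty$ and $B_n$ has one. Moreover, (3) holds if and only if $\sigma^2<\infty$ and $B_n\Rightarrow0$.

We now replace $B_n$ by a sum of independent terms. Let $\nu_n$ be Poisson with mean $n$, independent of the sample. The indicators $\xi_{ni}=I(N_{\nu_n}(i)\ge1)$, $i\ge1$, are independent with means $q_{ni}$. Define

$$b_n=\alpha-E\mathcal P_n=\sum_ip_i\mu_i(1-p_i)^n,\qquad S_n=\sum_iy_{ni}(\xi_{ni}-q_{ni}),\qquad y_{ni}=a_if(\lambda_{ni}),$$

where

- for $\mathcal P_n$, we take $f(\lambda)=\sqrt\lambda$ and $d_n=-\sqrt n\,b_n$;
- for $\mathcal U_n$, we take $f(\lambda)=\sqrt\lambda/(1-e^{-\lambda})$ and $d_n=0$.

The series for $S_n$ converges absolutely almost surely, since $\sum_i|y_{ni}|q_{ni}\le\sqrt n\,E|X|$.

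**PROPOSITION 2.** *For either estimator, $E|B_n-S_n-d_n|\to0$.*

*Proof.* Let $I_{ni}=I(N_n(i)\ge1)$ and $m_{ni}=P(I_{ni}\ne\xi_{ni})$. By Cauchy–Schwarz and $E(1-p_i)^{2\nu_n}\le e^{-\lambda_{ni}}$,

$$m_{ni}=E\big|(1-p_i)^n-(1-p_i)^{\nu_n}\big|\le p_iE\big[|\nu_n-n|(1-p_i)^{\min(\nu_n,n)}\big]\le p_i\sqrt{2n}\,e^{-\lambda_{ni}/2}.\tag{5}$$

Also $|\pi_{ni}-q_{ni}|\le m_{ni}$. It follows that

$$E|(I_{ni}-\pi_{ni})-(\xi_{ni}-q_{ni})|\le2m_{ni},\qquad E\Big|\frac{I_{ni}}{\pi_{ni}}-\frac{\xi_{ni}}{q_{ni}}\Big|\le\frac{2m_{ni}}{\pi_{ni}} .$$

In both cases, therefore,

$$E|B_n-S_n-d_n|\le2\sqrt2\sum_ip_i|\mu_i|\,w_{ni}\lambda_{ni}e^{-\lambda_{ni}/2}.$$

By (4), $w_{ni}\lambda_{ni}e^{-\lambda_{ni}/2}$ is uniformly bounded. It tends to zero for fixed $i$, so dominated convergence applies. □

Group the strata by size. For $k\ge0$, let

$$\mathcal I_k=\{i:2^{-k-1}<p_i\le2^{-k}\},\qquad D_k=\sum_{i\in\mathcal I_k}p_i\mu_i^2 .$$

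Each $\mathcal I_k$ is finite. The next proposition is the main step toward necessity. A stratum with large $|a_i|$ makes the characteristic function of $S_n$ nearly vanish at one sample size, and we show that this cannot persist at all nearby sample sizes.

**PROPOSITION 3.** *For either estimator, suppose that $S_n+d_n$ converges in distribution. Then $a_i\to0$, $\sup_kD_k<\infty$, and*

$$K:=\sup_n\sum_i\gamma_{ni}\min(y_{ni}^2,1)<\infty.\tag{6}$$

*Proof.* The characteristic functions $\psi_n$ of $S_n+d_n$ converge locally uniformly to a limit $\psi$. By independence,

$$|\psi_n(\theta)|^2=\prod_i(1-z_{ni}(\theta)),\qquad z_{ni}(\theta)=4\gamma_{ni}\sin^2(\theta y_{ni}/2)\in[0,1].\tag{7}$$

By tightness there is a $\theta_0>0$ such that $|\psi_n|^2\ge1/2$ on $[0,\theta_0]$ for all $n$. On that interval, $\sum_iz_{ni}(\theta)\le\log2$. For any fixed $\theta_0>0$ and $m\in\{1,2\}$,

$$\int_0^{\theta_0}\sin^{2m}(\theta y/2)\,d\theta\asymp\min(y^{2m},1),\qquad y\neq0.\tag{8}$$

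Integrating thus gives (6), and then

$$\sum_iz_{ni}(\theta)\le(4+\theta^2)K\quad\text{for all }n,\theta.\tag{9}$$

We claim that $\psi$ has no real zeros. Fix $\theta>0$ and $0<\eta\le1/10$. Call $i$ *bad at $n$* if $z_{ni}(\theta)>1-\eta^2$. Since $4\gamma_{ni}=1-(2e^{-\lambda_{ni}}-1)^2$, badness implies

$$|\lambda_{ni}-\log2|\le2\eta\quad\text{and}\quad|y_{ni}|>1/\theta .$$

Suppose that $i$ is bad at some $n\in[2^k,2^{k+1})$. Then both $np_i$ and $2^kp_i$ lie in $[0.24,0.9]$, where $f$ is bounded above and away from zero. So $i$ contributes at least a positive constant, depending only on $\theta$, to the sum in (6) at sample size $2^k$. Hence there are at most $M_0$ such strata, with $M_0$ independent of $k$ and $\eta$.

Each of these strata is bad at no more than $4\eta/p_i+1\le17\eta2^k+1$ sample sizes. Choose $\eta$ with $17\eta M_0<1/2$. For all large $k$, some $n\in[2^k,2^{k+1})$ then has no bad stratum. For that $n$, use (7), (9) and the inequality $1-z\ge e^{-z/\eta^2}$ on $[0,1-\eta^2]$ to get

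$$|\psi_n(\theta)|^2\ge\exp\big(-(4+\theta^2)K/\eta^2\big).$$

Letting $k\to\infty$ proves the claim.

Now suppose that $|a_i|\to a\in(0,\infty]$ along a subsequence of indices. Put $n_i=\lceil(\log2)/p_i\rceil$ and $\theta_i=\pi/|y_{n_ii}|$. Then $n_i\to\infty$, and $\theta_i$ tends to the finite number $\theta_*=\pi/(af(\log2))\ge0$. Also $z_{n_ii}(\theta_i)=4\gamma_{n_ii}\to1$. Thus $\psi(\theta_*)=0$, a contradiction. So $a_i\to0$.

Finally, for $n=2^k$ and $i\in\mathcal I_k$, we have $\lambda_{ni}\in(1/2,1]$. Since the $a_i$ are bounded, $\gamma_{ni}\min(y_{ni}^2,1)\asymp a_i^2$ for these indices. Hence (6) bounds $D_k$. □

Two elementary facts complete the preparation.

**LEMMA 1.** *Let $x_i\ge0$ and $0\le h(\lambda)\le C\min(\lambda,1/\lambda)^{1/2}$. If $\sum_{i\in\mathcal I_k}x_i\to0$, then $\sum_ix_ih(np_i)\to0$. In particular, this applies to $x_i=a_i^4$ when $a_i\to0$ and $\sup_kD_k<\infty$.*

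*Proof.* If $2^m\le n<2^{m+1}$, the sum is at most $C\sum_k2^{-|m-k|/2}\sum_{i\in\mathcal I_k}x_i$. This tends to zero as $m\to\infty$. □

**LEMMA 2.** *Let $R_n$ be a series of independent centered variables, with $\mathrm{Var}\,R_n<\infty$. Suppose that the sum of their fourth moments tends to zero. For constants $d_n$, the sequence $R_n+d_n$ converges in distribution if and only if $d_n\to d$ and $\mathrm{Var}\,R_n\to v$ with $d,v$ finite. The limit is then $N(d,v)$.*

*Proof.* Lyapunov's theorem applies to infinite rows by truncation in $L^2$. Together with Chebyshev's inequality when $v=0$, it gives $R_n\Rightarrow N(0,v)$ along any subsequence on which the variance tends to a finite $v$. It also excludes tightness of $R_n+d_n$ if the variance is unbounded. So convergence forces $(d_n,\mathrm{Var}\,R_n)$ to be bounded, and the limit law determines all its limit points. □

We can now characterize convergence for $\mathcal P_n$. Put

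$$v_n=n\sum_ip_i^2\mu_i^2e^{-np_i}(1-e^{-np_i}).$$

**THEOREM 1.** *The sequence $\sqrt n(\mathcal P_n-\alpha)$ converges in distribution if and only if*

$$\sigma^2<\infty,\qquad p_i\mu_i^2\to0,\qquad\sqrt n\,b_n\to b,\qquad v_n\to v,$$

*for some finite $b$ and $v$. The limit is then $N(-b,\sigma^2+v)$. In particular, $\mathcal P_n$ satisfies (3) if and only if*

$$\sigma^2<\infty,\qquad D_k\to0,\qquad\sqrt n\,b_n\to0 .$$

*Proof.* By Propositions 1 and 2, it suffices to study $S_n-\sqrt n\,b_n$. Note that $\mathrm{Var}\,S_n=v_n=\sum_ia_i^2\lambda_{ni}\gamma_{ni}$, so $D_k\le Cv_{2^k}$.

Either side of the first equivalence implies $a_i\to0$ and $\sup_kD_k<\infty$. For the left side this is Proposition 3, and for the right side it follows from $D_k\le Cv_{2^k}$. The fourth moments of the terms of $S_n$ then sum to at most $\sum_ia_i^4\lambda_{ni}^2\gamma_{ni}$, which tends to zero by Lemma 1. Lemma 2 gives the equivalence and the limit.

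By Lemma 1 and $D_k\le Cv_{2^k}$, we have $v_n\to0$ if and only if $D_k\to0$. The latter implies $a_i\to0$, which proves the last assertion. □

The criterion simplifies when the stratum means cannot cancel. Define

$$M(t)=\sum_{i:p_i\le t}p_i|\mu_i|,\qquad Q(t)=\sum_{i:p_i\le t}p_i .$$

**COROLLARY 1.** *If $\sigma^2<\infty$ and $M(t)=o(\sqrt t)$ as $t\downarrow0$, then $\mathcal P_n$ satisfies (3). The converse holds if all but finitely many $\mu_i$ have the same sign.*

*Proof.* We have $\sum_{i\in\mathcal I_k}|a_i|\le2^{(k+1)/2}M(2^{-k})\to0$, so $D_k\to0$. By Lemma 1, $\sqrt n|b_n|\le\sum_i|a_i|\sqrt{\lambda_{ni}}e^{-\lambda_{ni}}\to0$.

For the converse, note that $(1-p_i)^n\ge1/4$ when $p_i\le1/n$ and $n\ge2$. The finitely many terms of the opposite sign decay exponentially, so $\sqrt n|b_n|\ge\frac14\sqrt nM(1/n)-o(1)$. □

This settles the moment conditions for $\mathcal P_n$, including the endpoints that the earlier theorem excludes.

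**COROLLARY 2.** *(a) Let $\sigma^2<\infty$. Then $\mathcal P_n$ satisfies (3) if $EJ^\kappa<\infty$ and $E|\mu_J|^r<\infty$, with $\kappa>1$ and $r\ge2\kappa/(\kappa-1)$. It also does so if $EJ<\infty$ and the $\mu_i$ are bounded. For each $\kappa>1$, the first statement is false for every $1\le r<2\kappa/(\kappa-1)$.*

*(b) Fix $(p_i)$ and $2\le r<\infty$. Then $\mathcal P_n$ satisfies (3) for every $X$ with $E|X|^r<\infty$ if and only if $Q(t)=O(t^{r/(2r-2)})$ as $t\downarrow0$.*

*Proof.* Hölder's inequality gives

$$M(t)\le\big(E[|\mu_J|^r;p_J\le t]\big)^{1/r}Q(t)^{1-1/r}.\tag{10}$$

(a) We have $Q(t)\le xt+P(J>x)$ and $P(J>x)=o(x^{-\kappa})$. Taking $x=\epsilon t^{-1/(\kappa+1)}$, with $\epsilon>0$ arbitrary, gives $Q(t)=o(t^{\kappa/(\kappa+1)})$. Both positive statements now follow from Corollary 1, using (10) or $M\le CQ$.

For sharpness we use the boundary case of Example 1 of [Zheng and Glynn (2017)]: $p_i\propto i^{-s}$ and $\mu_i=i^{s/2-1}$. If $s>\kappa+1$ is close enough to $\kappa+1$, both moments are finite. However, $M(t)\asymp\sqrt t$, so (3) fails.

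(b) Sufficiency follows from (10), whose first factor tends to zero. If the bound on $Q$ fails, choose $t_k\downarrow0$ with $Q(t_k)^{1-1/r}\ge2^k\sqrt{t_k}$, and set

$$X=\sum_{k\ge1}2^{-k}Q(t_k)^{-1/r}I(p_J\le t_k).$$

Then $X\ge0$, $E X^r\le1$ and $M(t_k)\ge\sqrt{t_k}$. Corollary 1 shows that (3) fails. □

## 3. The CLT for the Unbiased Post-stratified Estimator

By Corollary 2(b), finite variance always suffices for $\mathcal P_n$ only when $Q(t)=O(t)$. The estimator $\mathcal U_n$ needs no such restriction. Define

$$u_n=n\sum_{i:|\mu_i|\le\sqrt n}\frac{p_i^2\mu_i^2}{e^{np_i}-1},\qquad\Lambda_n=\sum_{i:p_i\le1/n}p_i\min(\mu_i^2,n).$$

**THEOREM 2.** *The sequence $\sqrt n(\mathcal U_n-\alpha)$ converges in distribution if and only if $\sigma^2<\infty$, $u_n\to u$ for some finite $u$, and*

$$x^2P(|\mu_J|>x)\to0\quad\text{as }x\to\infty.\tag{11}$$

*The limit is then $N(0,\sigma^2+u)$. In particular, $\mathcal U_n$ satisfies (3) if and only if $\sigma^2<\infty$ and $\Lambda_n\to0$.*

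*Proof.* By Propositions 1 and 2, it suffices to study $S_n$. We begin with four observations.

(A) If $\lambda_{ni}\le1$, then $\gamma_{ni}\asymp np_i$ and $|y_{ni}|\asymp|\mu_i|/\sqrt n$.

(B) Suppose that $a_i\to0$. For large $n$, $|\mu_i|>\sqrt n$ implies $p_i\le1/n$, because only finitely many $a_i^2$ exceed 1. For large $k$, every $i\in\mathcal I_k$ has $\mu_i^2\le2^k$. So, for large $n$ and $k$,

$$nP(|\mu_J|>\sqrt n)\le\Lambda_n,\qquad D_k\le\Lambda_{2^k}.$$

(C) If $a_i\to0$ and $\sup_kD_k<\infty$, Lemma 1 gives

$$\sum_{i:\lambda_{ni}>1}\gamma_{ni}y_{ni}^4\le C\sum_{i:\lambda_{ni}>1}a_i^4\lambda_{ni}^2e^{-\lambda_{ni}}\to0 .$$

(D) We have $\gamma_{ni}y_{ni}^2=a_i^2\lambda_{ni}/(e^{\lambda_{ni}}-1)$, and $1/(e-1)\le\lambda/(e^\lambda-1)\le1$ on $(0,1]$. Hence

$$\Lambda_n\le(e-1)u_n+nP(|\mu_J|>\sqrt n),\qquad u_n\le\Lambda_n+\sum_{i:\lambda_{ni}>1}\frac{a_i^2\lambda_{ni}}{e^{\lambda_{ni}}-1}.$$

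*Step 1: convergence of $S_n$ implies (11).* Proposition 3 and (A) give $a_i\to0$, $\sup_kD_k<\infty$ and $\sup_n\Lambda_n<\infty$. Put

$$H_n=\sum_{i:p_i\le1/n}p_i\min(\mu_i^4/n,\,n).$$

We first show that $\liminf H_n=0$. Fix an integer $L\ge1$. Split the strata according to whether $p_i\le2^{-m-L}$, and use $\sum_{k\le l}\min(x^22^{-k},2^k)\le4\min(x,2^l)$ for $x\ge0$. This gives

$$\sum_{k=m}^{m+L}H_{2^k}\le4\Lambda_{2^{m+L}}+(L+1)2^L\sum_{k=m}^{m+L-1}\sum_{i\in\mathcal I_k}a_i^4 .$$

The last term vanishes as $m\to\infty$. Thus $(L+1)\liminf H_n\le4\sup_n\Lambda_n$ for every $L$, and $\liminf H_n=0$.

Next we upgrade this to convergence. By (D) and $a_i\to0$, we have $\max_iz_{ni}(\theta)\le\theta^2\max_i\gamma_{ni}y_{ni}^2\to0$. By (7) and (9),

$$\sum_iz_{ni}(\theta)=-\log|\psi_n(\theta)|^2+o(1),$$

which has a finite limit for each $\theta$. The same is therefore true of

$$F_n(\theta)=\sum_i\big(4z_{ni}(\theta)-z_{ni}(2\theta)\big)=16\sum_i\gamma_{ni}\sin^4(\theta y_{ni}/2).$$

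By (9), the $F_n$ are uniformly bounded on $[0,1]$, so $\int_0^1F_n$ converges. By (8), (A) and (C),

$$C^{-1}H_n\le\int_0^1F_n(\theta)\,d\theta\le CH_n+o(1).$$

The limit of the integral must be zero, and so $H_n\to0$. By (B), $nP(|\mu_J|>\sqrt n)\le H_n$ for large $n$. This proves (11).

*Step 2: under (11), $S_n$ converges in distribution if and only if $u_n$ has a finite limit.* Since $a_i^2\le\mu_i^2P(|\mu_J|\ge|\mu_i|)$ and $p_i\to0$, condition (11) implies $a_i\to0$. Either side of the claimed equivalence then gives $\sup_kD_k<\infty$, by Proposition 3 or by (B) and (D). Integrating the tail in (11) gives

$$\sqrt n\,E[|\mu_J|;|\mu_J|>\sqrt n]\to0,\qquad n^{-1}E[\mu_J^4;|\mu_J|\le\sqrt n]\to0 .$$

By the first relation, the terms of $S_n$ with $|\mu_i|>\sqrt n$ have a sum that tends to zero in $L^1$. The remaining terms have total variance $u_n$. By (A), (C) and the second relation, the sum of their fourth moments tends to zero. Lemma 2 proves the equivalence, with limit $N(0,u)$.

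*Step 3: $\Lambda_n\to0$ if and only if (11) holds and $u_n\to0$.* The "if" part follows from (D). Conversely, suppose that $\Lambda_n\to0$. Taking $n=\lfloor1/p_i\rfloor$ gives $\min(a_i^2,1/2)\le\Lambda_n$, so $a_i\to0$. Now (B) yields (11) and $D_k\to0$. Finally, (D) and Lemma 1 yield $u_n\to0$. □

Since $\Lambda_n\le E[\mu_J^2;p_J\le1/n]$, **$\mathcal U_n$ satisfies (3) whenever $\mathrm{Var}\,X<\infty$, for every choice of the $p_i$.** Since $\Lambda_n\le\sqrt nM(1/n)$, it also satisfies (3) under the sufficient condition of Corollary 1.

It is natural to ask whether another estimator could do without the condition $\Lambda_n\to0$. An estimator tailored to one law could simply output $\alpha$, so the question must refer to a family of laws. We use a small one, in which only the signs of the stratum means are unknown.

Fix the law of $(V,J)$. For $\varepsilon\in\{-1,1\}^{\mathbb N}$, put

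$$X^\varepsilon=V+\varepsilon_J\mu_J,\qquad\alpha^\varepsilon=\sum_ip_i\varepsilon_i\mu_i .$$

All these laws have the same $\sigma^2$ and $\Lambda_n$. A *statistic* $A_n$ is a measurable function of $(X_j^\varepsilon,J_j,V_j)_{j\le n}$. The function may depend on the $\mu_i$ and on the law of $(V,J)$, but not on $\varepsilon$. Allowing access to the $V_j$ only strengthens the following lower bound.

**THEOREM 3.** *Suppose that $\Lambda_n\not\to0$. There are $\delta_0,\eta_0>0$, depending only on $(p_i)$ and $(|\mu_i|)$, such that for every sequence of statistics $A_n$, some $\varepsilon$ satisfies*

$$\limsup_nP\big(\sqrt n\,|A_n-\alpha^\varepsilon|>\delta_0\big)>\eta_0.\tag{12}$$

*Consequently, for any $(\mu_i)$ and any $\sigma^2<\infty$, the following are equivalent:*

*(a) $\Lambda_n\to0$;*

*(b) for every $\varepsilon$, the estimator $\mathcal U_n$ computed from the $X_j^\varepsilon$ equals $\alpha^\varepsilon+\bar V_n+o_P(n^{-1/2})$;*

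*(c) some sequence of statistics equals $\alpha^\varepsilon+\bar V_n+o_P(n^{-1/2})$ for every $\varepsilon$.*

*Proof.* We may assume that all $\mu_i\ge0$. Choose $\beta\in(0,1]$ with $\Lambda_n>\beta$ infinitely often. Each term of $\Lambda_n$ is at most 1. We can therefore choose, inductively, $2\le n_1<n_2<\cdots$ and disjoint finite sets $E_k\subset\{i:p_i\le1/n_k\}$ such that

$$\ell_k:=\sum_{i\in E_k}p_i\min(\mu_i^2,n_k)\in[\beta,2].$$

For $i\in E_k$, put $t_i=\min(\mu_i/\sqrt{n_k},1)$, so that $\ell_k=n_k\sum_{i\in E_k}p_it_i^2$. Set $\delta_0=\beta/16$, and choose $\eta_0>0$ with $e\sqrt{2\eta_0}+2\eta_0<\beta/64$.

Write $e_n(\varepsilon)=\sqrt n(A_n-\alpha^\varepsilon)$, viewed as a function of $\varepsilon$ and $(J_j,V_j)_{j\le n}$. Suppose that (12) fails for every $\varepsilon$.

Now randomize the signs. Take $W_i$ uniform on $(-1,1)$ and $\zeta_k$ uniform on $\{0,1\}$, all independent of each other and of the $(J_j,V_j)$. Put $\varepsilon_i=\mathrm{sign}(W_i+\zeta_kt_i)$ for $i\in E_k$, and $\varepsilon_i=1$ outside $\bigcup_kE_k$. By Fatou's lemma, $\limsup_nP(|e_n(\varepsilon)|>\delta_0)\le\eta_0$ for this random $\varepsilon$ as well.

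Take $n=n_k$, and let $\varepsilon^0$ and $\varepsilon^1$ be the sign sequences obtained by setting $\zeta_k$ to 0 and 1. Since $\zeta_k$ is a fair coin, as $k\to\infty$,

$$P(|e_n(\varepsilon^s)|>\delta_0)\le2\eta_0+o(1),\qquad s=0,1.\tag{13}$$

Let $O=E_k\cap\{J_1,\dots,J_n\}$ be the set of visited strata in $E_k$. Let $\varepsilon^*$ agree with $\varepsilon^1$ on $O$ and with $\varepsilon^0$ elsewhere. We compare $\varepsilon^*$ with each of the other two sequences.

First, the joint law of $\varepsilon^*$ and $(J_j,V_j)_{j\le n}$ has density $\prod_{i\in O}(1+t_i\varepsilon_i)$ with respect to the corresponding law for $\varepsilon^0$. The second moment of this density is

$$E\prod_{i\in O}(1+t_i^2)\le E\prod_{j\le n}\big(1+t_{J_j}^2I(J_j\in E_k)\big)=(1+\ell_k/n)^n\le e^2,$$

where $t_i=0$ outside $\bigcup_kE_k$. By Cauchy–Schwarz and (13),

$$P(|e_n(\varepsilon^*)|>\delta_0)\le e\sqrt{2\eta_0}+o(1).\tag{14}$$

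Second, $\varepsilon^*$ and $\varepsilon^1$ produce identical data. With $\chi_i=I(i\notin O,\,-t_i<W_i<0)$, we therefore have almost surely

$$e_n(\varepsilon^*)-e_n(\varepsilon^1)=2\sqrt n\sum_{i\in E_k}p_i\mu_i\chi_i\ \ge\ R:=2\sum_{i\in E_k}np_it_i\chi_i .$$

Here $E\chi_i=(1-p_i)^nt_i/2$, so $\beta/4\le ER\le2$. For $i\ne l$, the inequality $1-p_i-p_l\le(1-p_i)(1-p_l)$ gives $E\chi_i\chi_l\le E\chi_iE\chi_l$. Since $np_it_i\le1$, it follows that $E[R^2]\le(ER)^2+2ER$. The Paley–Zygmund inequality now gives

$$P(R>2\delta_0)\ge P(R>ER/2)\ge\frac{ER}{4(ER+2)}\ge\frac\beta{64}.$$

On $\{R>2\delta_0\}$, at least one of $|e_n(\varepsilon^*)|$ and $|e_n(\varepsilon^1)|$ exceeds $\delta_0$. So (13) and (14) give $\beta/64\le e\sqrt{2\eta_0}+2\eta_0$, a contradiction. This proves (12).

For the equivalence, (a) implies (b) by Theorem 2 and Proposition 1, and (b) trivially implies (c). If (c) holds for $A_n$, then the statistic $A_n-\bar V_n$ violates (12) for every $\varepsilon$. Hence (a) holds. □

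If $\Lambda_n\not\to0$ and $\sigma$ is small enough that $P(\sigma|Z|>\delta_0)\le\eta_0$, then (12) shows that no estimator satisfies even the distributional statement (3) for all $\varepsilon$.

## 4. Asymptotic Confidence Intervals for Both Estimators

Let $s^2(i,n)$ be the unbiased sample variance in stratum $i$ when $N_n(i)\ge2$, and zero otherwise. Following [Zheng and Glynn (2017)], we estimate $\sigma^2$ by $s_n^2=\sum_ip_is^2(i,n)$. Their fourth-moment condition turns out to be unnecessary.

**PROPOSITION 4.** *If $\sigma^2<\infty$, then $E|s_n^2-\sigma^2|\to0$.*

*Proof.* Fix $i$. The strong law gives $s^2(i,n)\to\sigma_i^2$ almost surely, and $Es^2(i,n)=\sigma_i^2P(N_n(i)\ge2)\to\sigma_i^2$. By Scheffé's lemma, $E|s^2(i,n)-\sigma_i^2|\to0$. This expectation is at most $2\sigma_i^2$, so dominated convergence applies to the sum over $i$. □

**THEOREM 4.** *Suppose that $0<\sigma^2<\infty$, and let $T_n$ be $\mathcal P_n$ or $\mathcal U_n$. Fix $\delta\in(0,1)$, and choose $z$ with $P(|Z|\le z)=1-\delta$. Then*

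$$\limsup_nP\Big(\alpha\in\Big[T_n-\frac{zs_n}{\sqrt n},\,T_n+\frac{zs_n}{\sqrt n}\Big]\Big)\le1-\delta .$$

*The coverage probability converges to $1-\delta$ if and only if $T_n$ satisfies (3).*

*Proof.* Every subsequence has a further subsequence on which $B_n\Rightarrow B$ in $[-\infty,\infty]$. Along it, Propositions 1 and 4 show that the coverage tends to $P(|\sigma Z+B|\le z\sigma)$, with $Z$ independent of $B$. The function $x\mapsto P(|\sigma Z+x|\le z\sigma)$ on $[-\infty,\infty]$ attains its maximum $1-\delta$ only at $x=0$. So the coverage converges to $1-\delta$ exactly when every such $B$ vanishes, that is, when $B_n\Rightarrow0$. □

Thus, for $0<\sigma^2<\infty$, Theorems 1 and 2 also give the exact conditions for these intervals to be valid. When the conditions fail, the intervals undercover along a subsequence.

## 5. Application to Debiased MLMC

We use the randomization of [McLeish (2011)] and [Rhee and Glynn (2015)], whose stratification was first studied by [Vihola (2015)]. Let $Y$ be integrable, and let $Y_1,Y_2,\dots$ be approximations with $\sum_kE|Y_k-Y|<\infty$. Put $Y_0=0$ and $\Delta_k=Y_k-Y_{k-1}$. For a level $J$ independent of the approximations, define

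$$X=\sum_{k=1}^J\frac{\Delta_k}{P(J\ge k)}.$$

Then $E|X|<\infty$ and $EX=EY$. Stratifying on $J$ gives $\mu_i=\sum_{k\le i}E\Delta_k/P(J\ge k)$.

By Theorems 2 and 4, $\mathcal U_n$ is unbiased and yields asymptotically exact intervals whenever $\mathrm{Var}\,X<\infty$ and $\sigma>0$, for any positive level probabilities. For geometric levels, the exact criterion is especially simple.

**COROLLARY 3.** *Let $P(J\ge i)=\rho^{i-1}$ with $0<\rho<1$, and let $T_n$ be $\mathcal P_n$ or $\mathcal U_n$. Then $\sqrt n(T_n-EY)$ converges in distribution if and only if*

$$\sigma^2<\infty\quad\text{and}\quad EY_i-EY=o(\rho^{i/2}).$$

*In that case (3) holds.*

*Proof.* We have $\mu_i-\mu_{i-1}=\rho^{1-i}E\Delta_i$, with $\mu_0=0$. Summing geometric series shows that the following are equivalent: $a_i\to0$, $E\Delta_i=o(\rho^{i/2})$, and $EY_i-EY=o(\rho^{i/2})$. Necessity now follows from Propositions 1–3.

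Conversely, $a_i\to0$ gives $M(t)=\sum_{p_i\le t}|a_i|\sqrt{p_i}=o(\sqrt t)$. Apply Corollary 1 and Theorem 2. □

By comparison, the hypotheses of Theorem 2 of [Zheng and Glynn (2017)] force $EY_i-EY=O(\rho^{i(1-1/r)})$ for some $r>2$.

## 6. Three Worked Examples

In each example, $V$ is any residual with $E(V\mid J)=0$ and $0<\sigma^2<\infty$. Put $c=6/\pi^2$.

**Example 1: a shifted limit.** Let $p_i=ci^{-2}$ and $\mu_i=1$. Then $D_k\to0$. By (5), we may replace $(1-p_i)^n$ by $e^{-np_i}$ in the limit of $\sqrt n\,b_n$. This leaves a Riemann sum with mesh $n^{-1/2}$, so

$$\sqrt n\,b_n\to\int_0^\infty cx^{-2}e^{-c/x^2}\,dx=\sqrt{3/(2\pi)} .$$

Thus $\sqrt n(\mathcal P_n-\alpha)\Rightarrow N(-\sqrt{3/(2\pi)},\sigma^2)$, and the intervals around $\mathcal P_n$ undercover. Those around $\mathcal U_n$ are asymptotically exact, since $\mathrm{Var}\,X<\infty$.

**Example 2: an inflated variance.** Let $p_{2k-1}=p_{2k}=c/(2k^2)$ and $\mu_{2k}=-\mu_{2k-1}=(kp_{2k})^{-1/2}$. Then $E|X|<\infty$, $a_i\to0$ and $b_n=0$ for every $n$. With $h(\lambda)=\lambda e^{-\lambda}(1-e^{-\lambda})$, another Riemann sum gives

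$$v_n=2\sum_k\frac1k\,h\Big(\frac{cn}{2k^2}\Big)\to\int_0^\infty\frac{h(\lambda)}\lambda\,d\lambda=\frac12 .$$

Here $\mathcal P_n$ is exactly unbiased and asymptotically normal, but its limiting variance is $\sigma^2+1/2$. Control of the bias alone therefore does not give (3).

**Example 3: infinite variance.** Let $p_i=2^{-i}$ and $\mu_i=2^{i/2}/\sqrt i$. Then $E\mu_J^2=\sum_i1/i=\infty$, so $\mathrm{Var}\,X=\infty$. Nevertheless, $M(t)=o(\sqrt t)$. Both estimators satisfy (3), and both give asymptotically exact confidence intervals.

## References

[Asmussen and Glynn (2007)] Asmussen, S., Glynn, P.W. *Stochastic Simulation: Algorithms and Analysis.* Springer.

[Ben-Hamou, Boucheron and Ohannessian (2017)] Ben-Hamou, A., Boucheron, S., Ohannessian, M.I. Concentration inequalities in the infinite urn scheme for occupancy counts and the missing mass, with applications. *Bernoulli* 23(1):249–287.

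[Bickel, Ritov and Wellner (1991)] Bickel, P.J., Ritov, Y., Wellner, J.A. Efficient estimation of linear functionals of a probability measure $P$ with known marginal distributions. *Ann. Statist.* 19(3):1316–1346.

[Doss, Hartley and Somayajulu (1979)] Doss, D.C., Hartley, H.O., Somayajulu, G.R. An exact small sample theory for post-stratification. *J. Statist. Plann. Inference* 3:235–247.

[Dutko (1989)] Dutko, M. Central limit theorems for infinite urn models. *Ann. Probab.* 17(3):1255–1263.

[Horvitz and Thompson (1952)] Horvitz, D.G., Thompson, D.J. A generalization of sampling without replacement from a finite universe. *J. Amer. Statist. Assoc.* 47:663–685.

[Karlin (1967)] Karlin, S. Central limit theorems for certain infinite urn schemes. *J. Math. Mech.* 17:373–401.

[McLeish (2011)] McLeish, D. A general method for debiasing a Monte Carlo estimator. *Monte Carlo Methods Appl.* 17(4):301–315.

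[Rhee and Glynn (2015)] Rhee, C.-H., Glynn, P.W. Unbiased estimation with square root convergence for SDE models. *Operations Research* 63(5):1026–1043.

[Shin (2026)] Shin, H.-Y. Asymptotic theory for multiple samples with flexible random membership. arXiv:2602.24219.

[Tsybakov (2009)] Tsybakov, A.B. *Introduction to Nonparametric Estimation.* Springer.

[Vihola (2015)] Vihola, M. Unbiased estimators and multilevel Monte Carlo. arXiv:1512.01022.

[Zeng et al. (2024)] Zeng, Z., Balakrishnan, S., Han, Y., Kennedy, E.H. Causal inference with high-dimensional discrete covariates. arXiv:2405.00118.

[Zheng and Glynn (2017)] Zheng, Z., Glynn, P.W. A CLT for infinitely stratified estimators, with applications to debiased MLMC. *ESAIM: Proceedings and Surveys* 59:104–114.
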